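# The Exact Convergence Radius of Last-Iterate SVRG for Low-Rank Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sum semidefinite problems with a rank-$r$ solution $X^*$ are often solved by applying the stochastic variance reduced gradient (SVRG) method to a factorization $X=UU^\top$. Zeng, Zha, Ma and Yao (2021) studied the version that keeps the last inner iterate. They stated linear convergence from squared distance about $0.37\,\sigma_r(X^*)/\kappa$, for losses with condition number $\kappa\le 64(\sqrt2-1)$. Their cost per constant-factor reduction of the error is of order at least $n+\kappa^2\tau^2$, where $\tau$ is the condition number of $X^*$.

For the same iteration and every $\kappa\ge1$, we prove linear convergence with high probability from any squared distance below
$$\frac{8\kappa}{\kappa^2+6\kappa+1}\,\sigma_r(X^*),$$
and we show that this radius is exact at every rank. The result holds if the loss is quadratic or restricted strongly convex at rank $2r$. Under the original assumptions alone we obtain the radius $2\sigma_r(X^*)/(\kappa+1)$, which is optimal within a factor of four. In both cases the cost falls to $O(n+\kappa\tau\log n)$ after $O(\log\log n)$ epochs of increasing step sizes. The analysis also covers $\nabla f(X^*)\ne0$.

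## 1. Introduction

Matrix sensing, phase retrieval and ordinal embedding all lead to problems of the form
$$\min_{X\succeq 0}\ f(X)=\frac1n\sum_{i=1}^n f_i(X),\tag{1}$$
with smooth convex losses $f_i$ and a minimizer $X^*\in\mathbb S^p_+$ of small rank $r$. Projecting onto the cone is expensive for large $p$. Following Burer and Monteiro (2003), one therefore solves the nonconvex problem
$$\min_{U\in\mathbb R^{p\times r}}\ g(U):=\tfrac12\big(f(UU^\top)-f(X^*)\big).\tag{2}$$
With this normalization, $g\geq0$ and $\nabla g(U)=\nabla f(UU^\top)U$.

Local linear convergence of factored gradient descent (FGD) was proved by Bhojanapalli et al. (2016). Bi et al. (2022) enlarged the convergence region under a restricted isometry property, and Cui and Xu (2026) treated losses that are regular only locally. Zhang et al. (2019) and Zhang and Zhang (2020) characterized which individual points can be spurious critical points. These works do not determine the largest ball around the optimal factors from which convergence is guaranteed.

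For large $n$ it is natural to use SVRG (Johnson and Zhang, 2013). Its next snapshot is either the last inner iterate (Option I) or a random one (Option II). Option I is preferred in practice but is harder to analyze. For strongly convex problems, the Option I bound of Tan et al. (2016) is quadratic in the condition number, while Kovalev et al. (2020) and Sebbouh et al. (2019) get linear dependence by changing the snapshot rule.

For factored problems, Option II was analyzed by Zhang et al. (2017) and Wang et al. (2017), and Option I by Zeng et al. (2018). The closest work is Zeng et al. (2021). It introduced the Option I method SVRG-SDP and stated linear convergence to the submanifold of optimal factors.

We improve that theorem in three ways.

1. **Radius.** We remove the bound on $\kappa$ and find the exact convergence radius (Theorems 1 and 2).
2. **Rate.** We reduce the dependence on $\kappa\tau$ from quadratic to linear, up to a logarithm, throughout that ball (Corollary 1).
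3. **Confinement.** The earlier proof assumes that the random iterates stay in the ball. They need not, and the stated bound in expectation fails for long inner loops (Proposition 1). We prove confinement with any prescribed probability.

**Table 1.** Local guarantees when one smoothness constant is used for all losses and $\nabla f(X^*)=0$. The radius is the admissible squared distance divided by $\sigma_r(X^*)$. The cost is the order of the number of component gradients per constant-factor reduction of the error.

| Method | Radius | Cost |
|---|---|---|
| FGD (Bhojanapalli et al., 2016) | $10^{-4}\kappa^{-2}\tau^{-2}$ | $n\kappa\tau$ |
| SVRG, Option II (Wang et al., 2017) | $2/(15\kappa)$ | $n+\tau^2$ for bounded $\kappa$ |
| SVRG-SDP, as stated by Zeng et al. (2021), $\kappa\le64(\sqrt2-1)$ | $8(\sqrt2-1)/(9\kappa)$ | at least $n+\kappa^2\tau^2$ |
| **This paper, same assumptions, all $\kappa$** | $2/(\kappa+1)$ | $n+\kappa\tau\log n$ |
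| **This paper, with Assumption 2, all $\kappa$** | $8\kappa/(\kappa^2+6\kappa+1)$, **exact** | $n+\kappa\tau\log n$ |

The proof has two main ingredients. The first is an exact angle inequality between the error $UU^\top-X^*$ and the tangent direction that points away from the nearest optimal factor. It makes $g$ quasar-convex, in the sense of Hinder et al. (2020), on the whole ball. Angles of this kind were used to study critical points by Zhang and Zhang (2020).

The second ingredient controls the last iterate through a Moreau envelope whose parameter shrinks with the remaining time. For convex stochastic gradient descent, this potential appears in Grimmer and Shen (2026) and Condat and Richtárik (2026). Envelopes for weakly convex problems were used by Davis and Drusvyatskiy (2019). We show that the envelope of the nonconvex function $g$ remains a valid potential for parameters as large as order $1/(\mu\sigma_r(X^*))$, which is the full time scale of convergence.

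Section 2 describes the method and Section 3 states the results. Section 4 proves the main theorem, and Section 5 concludes. Supporting proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. The nonzero eigenvalues of $X^*=U^*U^{*\top}$ are $\sigma_1\ge\dots\ge\sigma_r$, and $\tau=\sigma_1/\sigma_r$. We put $S=\nabla f(X^*)$. Optimality in (1) gives $S\succeq0$ and $SX^*=0$.

## 2. The Stochastic Variance Reduced Gradient Scheme

### 2.1 SVRG-SDP with Option I

**Algorithm 1** (Zeng et al., 2021). Choose an inner loop length $m$, a batch size $b$ and an initial point $\tilde U^0$. For $k=0,1,\dots$:

1. Set $U^0=\tilde U^k$ and $\tilde X^k=\tilde U^k\tilde U^{k\top}$.
2. For $t=0,\dots,m-1$, draw a uniformly random set $\mathcal I_t$ of $b$ indices, put $X^t=U^tU^{t\top}$, and set
$$U^{t+1}=U^t-\eta_k\Big[\frac1b\sum_{i\in\mathcal I_t}\big(\nabla f_i(X^t)-\nabla f_i(\tilde X^k)\big)+\nabla f(\tilde X^k)\Big]U^t.$$
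3. Set $\tilde U^{k+1}=U^m$.

One pass of the outer loop is an *epoch*. We write the update as $U^{t+1}=U^t-\eta_k(\nabla g(U^t)+\xi_t)$, where $\xi_t$ has conditional mean zero.

### 2.2 Fixed, Increasing and Barzilai–Borwein Step Sizes

The step $\eta_k$ may depend on everything that happened before epoch $k$. We require only
$$0<\eta_k\le\min\big\{\eta_{\max},\ \sqrt{\bar\eta\,\eta_{k-1}}\big\},\qquad k\ge0,\tag{3}$$
with the constants $\eta_{\max}\le\bar\eta$ and $\eta_{-1}$ given in (7). This covers three schemes.

* **Fixed steps:** $\eta_k\equiv\eta\le\min\{\eta_{\max},\sqrt{\bar\eta\eta_{-1}}\}$.
* **Increasing steps:** equality holds in (3).
* **Stabilized Barzilai–Borwein steps** (Ma et al., 2018), truncated at the bound in (3).

## 3. Convergence Theory

### 3.1 Assumptions and Convergence Metric

The first assumption is the setting of Zeng et al. (2021), without their bound on $\kappa$.

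**Assumption 1.** (a) Each $f_i$ is convex and has an $L_0$-Lipschitz gradient on $\mathbb S^p_+$.

(b) For some $\mu>0$ and all $X,Y\in\mathbb S^p_+$ of rank $r$,
$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac\mu2\|Y-X\|^2.\tag{4}$$

By continuity, (4) extends to ranks at most $r$. Our bounds involve smoothness only along low-rank directions. Let $L\le\hat L$ be constants such that
$$\langle\nabla\phi(X)-\nabla\phi(Y),X-Y\rangle\le L_\phi\|X-Y\|^2\quad\text{for }X,Y\succeq0,\ \operatorname{rank}(X-Y)\le2r,\tag{5}$$
where $L_\phi=L$ for $\phi=f$ and $L_\phi=\hat L$ for $\phi=f_i$. The choice $L=\hat L=L_0$ is always valid. Put $\kappa=L/\mu\geq 1$ and $\hat\kappa=\hat L/\mu$.

**Assumption 2** (optional). Either $f$ is quadratic, or (4) holds for all $X,Y\succeq0$ with $\operatorname{rank}(X+Y)\le2r$.

Least-squares problems satisfy Assumption 2, as do losses that are restricted strongly convex at rank $2r$. Define
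$$\gamma=\frac{2}{\kappa+1}\ \text{ under Assumption 1 alone},\qquad \gamma=\gamma_*:=\frac{8\kappa}{\kappa^2+6\kappa+1}\ \text{ under both assumptions}.\tag{6}$$
In either case $\gamma\le\min\{1,8/\kappa\}$. The error is the squared distance to the submanifold of optimal factors,
$$\mathcal E(U)=\min_{O^\top O=I_r}\|U-U^*O\|^2 .$$

### 3.2 Local Linear Submanifold Convergence

Set
$$\nu=\mu\sigma_r,\qquad \ell=26L\sigma_1+\|S\|_2,\qquad \beta=540\hat L\sigma_1/b .$$
Given a margin $\theta\in(0,\frac12)$ and a failure level $\delta\in(0,1]$, let
$$\bar\eta=\frac1\beta\min\Big\{\frac1{16(1+\log m)},\frac{\delta\theta^3}{400}\Big\},\qquad \eta_{\max}=\min\Big\{\bar\eta,\frac\theta{8\ell},\frac1{800m\nu}\Big\},\qquad \eta_{-1}=\frac1{m\ell}.\tag{7}$$
We have not optimized these numerical constants.

**Theorem 1 (Local linear submanifold convergence).** *Let Assumption 1 hold and let $\gamma$ be given by (6). Let $m\ge1$ and $1\le b\le n$, and let the steps satisfy (3). Suppose that*
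$$\mathcal E_0:=\mathcal E(\tilde U^0)\le(1-2\theta)\gamma\sigma_r .$$
*Let $\Omega$ be the event that every inner and outer iterate satisfies $\mathcal E\le(1-\theta)\gamma\sigma_r$, and put*
$$\Pi_k=\prod_{j<k}\Big(1+\frac{\theta m\eta_j\nu}{128}\Big)^{-1}.$$
*Then*
$$\mathbb P(\Omega)\ge1-\delta\frac{\mathcal E_0}{\gamma\sigma_r},\qquad \mathbb E\big[\mathbf 1_\Omega\,\mathcal E(\tilde U^k)/\Pi_k\big]\le2\mathcal E_0\quad\text{for all }k.\tag{8}$$
*Moreover, with probability at least $1-2\delta$, the bound $\mathcal E(\tilde U^k)\le2\delta^{-1}\Pi_k\mathcal E_0$ holds for all $k$ simultaneously.*

Every point with $\mathcal E_0<\gamma\sigma_r$ is covered by some $\theta$. The radius depends on the conditioning of the average loss only. The constant $\hat L$ of the individual losses, which can be much larger, affects only the step size.

Among deterministic results, the closest is that of Bi et al. (2022), who assume restricted isometry at rank $2r$ but not convexity. In our notation, they prove a Polyak–Łojasiewicz inequality for $\mathcal E<8(\sqrt2-1)\kappa\sigma_r/(\kappa+1)^2$, a ball strictly smaller than $\{\mathcal E<\gamma_*\sigma_r\}$. Their convergence theorem needs the stronger condition $\|UU^\top-X^*\|<4(\sqrt2-1)\sigma_r/(\kappa+1)$. The largest ball inside that set has $\mathcal E=O(\sigma_r/(\kappa^2\tau))$.

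**Corollary 1 (Gradient complexity).** *In the setting of Theorem 1, let $b=1$, $m=n\ge3$, $\epsilon\in(0,\frac12)$ and $K=\hat\kappa\tau\log n+\|S\|_2/\nu$. With a deterministic step schedule, Algorithm 1 reaches $\mathcal E\le\epsilon\mathcal E_0$ with probability at least $1-3\delta$ after at most*
$$C\,(n+K)\log(1/\epsilon)+C_{\theta,\delta}\,(n\log\log n+K)$$
*component gradients. Here $C$ is absolute, and $C_{\theta,\delta}$ is bounded by a polynomial in $1/\theta$ and $1/\delta$.*

*Proof.* With increasing steps, the positive part of $\log(\eta_{\max}/\eta_k)$ at least halves in each epoch. Since $\eta_{\max}/\eta_{-1}\le m$, we have $\eta_k\ge\eta_{\max}/2$ after $O(\log\log n)$ epochs. From then on, halving $\Pi_k$ costs $O(1/(\theta\nu\eta_{\max}))$ gradients, and $1/(\nu\eta_{\max})=O(n+K/(\delta\theta^3))$.

First run until $\Pi_k\le\delta^2/4$. With probability at least $1-2\delta$, this gives $\mathcal E\le\delta\mathcal E_0/2$. Then restart the schedule with $(\theta,\delta)$ replaced by $(\frac14,1)$, and run until the new product is at most $\epsilon/2$. By (8), the second run leaves its ball with probability at most $\delta/2$. By (8) and Markov's inequality, it stays in the ball but misses the target with probability at most $\delta/2$. ∎

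**Remark 1 (Fixed steps and FGD).** Let $S=0$ and fix $\theta,\delta$. The largest fixed step allowed by (3) gives the cost $O((n+\hat\kappa\tau\sqrt{n\log n})\log(1/\epsilon))$. If $m=1$ or $b=n$, the method is FGD. Inequality (14) below then gives the deterministic contraction factor $1-\frac3{16}\theta\eta\nu$ for every $\eta\le\theta/(8\ell)$.

### 3.3 Sharpness

**Theorem 2 (The radius $\gamma_*$ is exact).** *Let $L\ge\mu>0$, $1\le r<p$ and $\sigma_1\ge\dots\ge\sigma_r>0$. There is a quadratic $f$, with Hessian spectrum in $[\mu,L]$, whose minimizer has these nonzero eigenvalues. There is also a point $\bar U$ with $\mathcal E(\bar U)=\gamma_*\sigma_r$ such that the following hold when $f_i=f$ for all $i$.*

*(a) Algorithm 1 started at $\bar U$ never moves, for any $m$, $b$ and step sizes.*

*(b) If $\kappa\ge8$, then $\bar U$ lies in the closure of an open set of initial points from which $\inf_k\mathcal E(\tilde U^k)>0$ for all sufficiently small step sizes.*

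Since $\gamma_*<8/(\kappa+1)$, the radius obtained under Assumption 1 alone is optimal within a factor of four.

**Remark 2 (The factor $\kappa\tau$).** Let $r\ge2$ and $X^*=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$, and take $f_i=\frac\mu2\|X-X^*\|^2+\frac{L-\mu}2(X_{11}-\sigma_1)^2$. Diagonal factors remain diagonal. At the solution, the updates of the first and $r$th entries have derivatives $1-2\eta L\sigma_1$ and $1-2\eta\mu\sigma_r$. Stability forces $\eta\le1/(L\sigma_1)$, so the second derivative listed is at least $1-2/(\kappa\tau)$. Hence no stable constant step improves on linear dependence on $\kappa\tau$.

The next result explains why Theorem 1 involves the event $\Omega$.

**Proposition 1.** *There is an instance of Assumption 1 with $L_0/\mu=2$, and there are initial points arbitrarily close to $U^*$, for which the following holds. With $b=1$ and any fixed $\eta>0$, we have $\mathbb E[\mathcal E(\tilde U^1)]\to\infty$ as $m\to\infty$.*

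Theorem 1 of Zeng et al. (2021) asserts contraction in expectation for every $m$, with a step bound independent of $m$. It therefore cannot hold as stated. Our proofs do not rely on it or on its lemmas.

### 3.4 Global Linear Convergence with an Initialization Scheme

**Corollary 2.** *Let Assumption 1 hold, with (4) valid on all of $\mathbb S^p_+$. Starting from $0$, take*
$$N_0\ge\frac{L_0}\mu\log\frac{10\|X^*\|^2}{\gamma_*\sigma_r^2}$$
*projected gradient steps of size $1/L_0$. Let $\tilde U^0$ be a factor of the best rank-$r$ approximation of the result. Then Theorem 1 applies with $\theta=\frac14$, for every $\kappa$.*

*Proof.* The projected gradient iterate satisfies $\|X-X^*\|^2\le e^{-N_0\mu/L_0}\|X^*\|^2$ (Bubeck, 2015, Theorem 3.10). Truncation at most doubles the distance to $X^*$. Finally, $2(\sqrt2-1)\sigma_r\mathcal E(U)\le\|UU^\top-X^*\|^2$ for all $U$ (Tu et al., 2016, Lemma 5.4). Together these give $\mathcal E_0\le\gamma_*\sigma_r/2$. ∎

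## 4. Epoch Descent Lemma and Proof of Theorem 1

Let $\mathcal B=\{U:\mathcal E(U)\le(1-\theta)\gamma\sigma_r\}$, and let $Z(U)$ be an optimal factor nearest to $U$. Define the Moreau envelope
$$g_\lambda(U)=\min_V\Big\{g(V)+\frac{\|U-V\|^2}{2\lambda}\Big\}\in[0,g(U)].$$
Lemmas 3–6 in the appendices give the following estimates whenever $U=U^t$ and $\tilde U^k$ lie in $\mathcal B$ and $\eta=\eta_k$:
$$2\langle\nabla g(U),U-Z(U)\rangle\ge\theta g(U),\qquad \tfrac\nu4\mathcal E(U)\le g(U)\le\tfrac\ell2\mathcal E(U),\tag{9}$$
$$\|\nabla g(U)\|^2\le2\ell g(U),\qquad g(U)\le3g_\eta(U),\tag{10}$$
$$\mathbb E_{\mathcal I_t}\|\xi_t\|^2\le\beta\big(g(U^t)+g(\tilde U^k)\big),\tag{11}$$
$$\mathbb E_{\mathcal I_t}\,g_{\lambda-\eta}(U^{t+1})\le g_\lambda(U^t)+\frac{\eta^2\,\mathbb E_{\mathcal I_t}\|\xi_t\|^2}{2(\lambda-\eta)}\qquad\text{for }2\eta\le\lambda\le\frac1{400\nu}.\tag{12}$$

We stop the process when it leaves $\mathcal B$, a standard device (see, e.g., Jin et al., 2016). Let $\chi_{k,t}$ be the indicator that all iterates up to and including $U^t$ of epoch $k$ lie in $\mathcal B$. Write $\chi_k=\chi_{k,0}$, so that $\chi_{k+1}=\chi_{k,m}$. Let $\mathbb E_k$ denote expectation given the history before epoch $k$. Define
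$$a_t=\mathbb E_k[\chi_{k,t}\,g(U^t)],\qquad A_k=\eta_k\sum_{t<m}a_t,$$
$$B_k=\chi_k\,m\eta_{k-1}\,g(\tilde U^k),\qquad \Psi_k=\chi_k\mathcal E(\tilde U^k)+\frac\theta{64}B_k .$$

**Lemma 1 (Epoch descent lemma).** *Under the hypotheses of Theorem 1,*
$$\mathbb E_k\Big[\Psi_{k+1}+\frac{3\theta}{64}B_{k+1}\Big]+\frac\theta4A_k\le\Psi_k.\tag{13}$$

*Proof.* Write $\eta=\eta_k$ and $h_m=1+\log m$. Condition (3) gives $m\eta^2a_0\le\bar\eta B_k$. Definition (7) gives $\bar\eta\beta\le\theta/128$ and $\bar\eta\beta h_m\le1/16$. We repeatedly use that the indicators are nonincreasing and the potentials are nonnegative.

*Step 1: the distance.* For $U^t\in\mathcal B$, put $Y_t=U^t-Z(U^t)-\eta\nabla g(U^t)$. By (9), (10) and $\eta\le\theta/(8\ell)$,
$$\|Y_t\|^2\le\mathcal E(U^t)-\tfrac34\theta\eta\,g(U^t),\qquad \mathcal E(U^{t+1})\le\|Y_t-\eta\xi_t\|^2.\tag{14}$$
Multiply by $\chi_{k,t}$, take expectations using (11), and sum over $t$. This gives
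$$\mathbb E_k[\chi_{k+1}\mathcal E(\tilde U^{k+1})]+\frac\theta2A_k\le\chi_k\mathcal E(\tilde U^k)+m\eta^2\beta a_0\le\chi_k\mathcal E(\tilde U^k)+\frac\theta{128}B_k.\tag{15}$$

*Step 2: the last iterate.* Fix $0\le s<t\le m$. For $j=s,\dots,t-1$, apply (12) at step $j$ with $\lambda=(t-j+1)\eta$. This is allowed because $2\eta\le\lambda\le2m\eta\le1/(400\nu)$. Telescoping and using (10) and (11), we get
$$a_t\le3\,\mathbb E_k[\chi_{k,t}\,g_\eta(U^t)]\le3a_s+\frac{3\eta\beta}2\sum_{j=s}^{t-1}\frac{a_j+a_0}{t-j}.$$
Hence $M=\max_{s\le t\le m}a_t$ satisfies $M\le3a_s+\frac32\eta\beta h_m(M+a_0)$. Since $\frac32\eta\beta h_m\le\frac14$, it follows that
$$a_m\le4a_s+2\eta\beta h_ma_0 .$$
Multiplying by $\eta$ and summing over $s<m$ yields
$$\mathbb E_kB_{k+1}\le4A_k+\tfrac18B_k.\tag{16}$$
Adding $\theta/16$ times (16) to (15) proves (13). ∎

**Proof of Theorem 1.** By (9) and the choice of $\eta_{-1}$, we have $B_0\le\mathcal E_0/2$. Thus $\Psi_0\le\frac{129}{128}\mathcal E_0$.

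*Contraction.* Let $x_k=\theta m\eta_k\nu/128\le1$. The bound $g\ge\nu\mathcal E/4$ on $\mathcal B$ gives
$$x_k\Psi_{k+1}\le\Big(\frac\theta{32}+\frac\theta{64}\Big)B_{k+1}.$$
So (13) implies $(1+x_k)\mathbb E_k\Psi_{k+1}\le\Psi_k$, and $\Psi_k/\Pi_k$ is a nonnegative supermartingale. Since $\mathbf 1_\Omega\le\chi_k$, the second part of (8) follows. The maximal inequality also gives $\sup_k\Psi_k/\Pi_k\le2\mathcal E_0/\delta$ with probability at least $1-\delta$. It remains to bound $\mathbb P(\Omega^c)$.

*Confinement.* Let $\varrho=\gamma\sigma_r$ and $N=\sum_{k\ge0}\sum_{t<m}\chi_{k,t}\eta_k^2\|\xi_t\|^2$. Using (11) and then summing (13) over $k$,
$$\mathbb EN\le\bar\eta\beta\,\mathbb E\sum_{k\ge0}(A_k+B_k)\le\bar\eta\beta\Big(\frac{64}{3\theta}\Psi_0+B_0\Big)\le\frac{22\bar\eta\beta}\theta\mathcal E_0.$$
Order all inner steps chronologically. Let $\mathcal M$ be the martingale with increments $-2\chi_{k,t}\eta_k\langle Y_t,\xi_t\rangle$. Before the first exit from $\mathcal B$ we have $\|Y_t\|^2\le\varrho$, so the second moments of $\mathcal M$ are at most $4\varrho\,\mathbb EN$.

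By (14), every iterate up to and including the first exit has error at most $\mathcal E_0+\sup\mathcal M+N$. An exit therefore requires $\sup\mathcal M+N>\theta\varrho$. Kolmogorov's and Markov's inequalities give
$$\mathbb P(\Omega^c)\le\frac{16\,\mathbb EN}{\theta^2\varrho}+\frac{2\,\mathbb EN}{\theta\varrho}\le\frac{17\,\mathbb EN}{\theta^2\varrho}\le\frac{374\,\bar\eta\beta}{\theta^3}\cdot\frac{\mathcal E_0}\varrho\le\delta\,\frac{\mathcal E_0}\varrho .$$
This is the first part of (8). A union bound gives the last claim of the theorem. ∎

## 5. Conclusion

Under Assumptions 1 and 2, last-iterate SVRG converges linearly from the largest ball that the assumptions permit. Its cost is nearly linear in the product of the two condition numbers. For nonquadratic losses satisfying only Assumption 1, we have located the optimal radius between $2\sigma_r/(\kappa+1)$ and $\gamma_*\sigma_r$ but have not determined it. We also make no optimality claim for the logarithmic factor or for the dependence on $\theta$ and $\delta$.

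## Appendix A. Preliminary Lemmas

For symmetric $G$, define
$$\|G\|_\circ=\max\{\langle G,K\rangle:\ K\in\mathbb S^p,\ \operatorname{rank}K\le2r,\ \|K\|\le1\}.$$
Then $\|G\|_2\le\|G\|_\circ$. Testing with $K=(YU^\top+UY^\top)/2$ shows that $\|GU\|\le\|G\|_\circ\|U\|_2$ for $U\in\mathbb R^{p\times r}$. We also use the identity
$$2\langle GU,U-V\rangle=\langle G,\ UU^\top-VV^\top+(U-V)(U-V)^\top\rangle.\tag{17}$$

**Lemma 2.** *Let $\phi\in\{f,f_1,\dots,f_n\}$. Let $\mathcal V$ be the space of symmetric matrices with range in a given subspace of $\mathbb R^p$, and let $X,Y\in\mathcal C:=\mathcal V\cap\mathbb S^p_+$. There is a self-adjoint operator $H\succeq0$ on $\mathcal V$ such that:*

* *$H(X-Y)$ is the projection of $\nabla\phi(X)-\nabla\phi(Y)$ onto $\mathcal V$;*
* *$\langle HK,K\rangle\le L_\phi\|K\|^2$ whenever $\operatorname{rank}K\le2r$;*
* *$H\succeq\mu I$ if $\phi$ is $\mu$-strongly convex on $\mathcal C$.*

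*In particular, for all $X,Y\succeq0$,*
$$\|\nabla\phi(X)-\nabla\phi(Y)\|_\circ^2\le L_\phi\langle\nabla\phi(X)-\nabla\phi(Y),X-Y\rangle.\tag{18}$$

*Proof.* Let $\Xi$ be a random matrix with a smooth density, compactly supported in the interior of $\mathcal C$ relative to $\mathcal V$. The function $\phi_\varepsilon=\mathbb E\,\phi(\cdot+\varepsilon\Xi)$ is smooth on a neighborhood of $\mathcal C$ in $\mathcal V$. It inherits convexity, the bound (5), and strong convexity when $\phi$ has it. Hence
$$H_\varepsilon=\int_0^1\nabla^2\phi_\varepsilon(Y+t(X-Y))\,dt$$
has the three properties for $\phi_\varepsilon$. These operators have norm at most $L_0$, and any limit point as $\varepsilon\to0$ has the properties for $\phi$. For (18), take $\mathcal V=\mathbb S^p$ and apply Cauchy–Schwarz to the form $\langle H\cdot,\cdot\rangle$. ∎

Put $G_i(X)=\nabla f_i(X)-\nabla f_i(X^*)$.

**Lemma 3.** *If $\mathcal E(U)\le\sigma_r$ and $0<\eta\le1/\ell$, then*
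$$g(U)\le\tfrac\ell2\mathcal E(U),\qquad\|\nabla g(U)\|^2\le2\ell g(U),\qquad g(U)\le3g_\eta(U),$$
$$\frac1n\sum_i\|G_i(UU^\top)U\|^2\le52\hat L\sigma_1\,g(U).$$

*Proof.* On $\mathcal N=\{V:\mathcal E(V)\le4\sigma_r\}$ we have $\|V\|_2\le3\sqrt{\sigma_1}$ and $\|VV^\top-X^*\|\le8\sigma_1$. By (5) and (18), for $V,V'\in\mathcal N$,
$$\begin{aligned}\|\nabla g(V)-\nabla g(V')\|&\le L\|VV^\top-V'V'^\top\|\,\|V\|_2+\|\nabla f(V'V'^\top)\|_2\|V-V'\|\\&\le(18L\sigma_1+8L\sigma_1+\|S\|_2)\|V-V'\|=\ell\|V-V'\|.\end{aligned}$$
The ball of radius $\sqrt{\sigma_r}$ about $U$ lies in $\mathcal N$. It contains $Z(U)$, where $g$ and $\nabla g$ vanish, and this gives the first claim. It also contains $U-\nabla g(U)/\ell$, so the descent inequality and $g\ge0$ give the second.

Let $V$ attain $g_\eta(U)$. Comparison with $Z(U)$ shows that $\|U-V\|^2\le\mathcal E(U)$. Also $\nabla g(V)=(U-V)/\eta$. Thus
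$$g(U)\le g(V)+\Big(\frac1\eta+\frac\ell2\Big)\|U-V\|^2\le3g_\eta(U).$$

Finally, let
$$g_i(U)=\tfrac12\big[f_i(UU^\top)-f_i(X^*)-\langle\nabla f_i(X^*),UU^\top-X^*\rangle\big]\ge0 .$$
Its gradient is $G_i(UU^\top)U$. The argument above, with $26\hat L\sigma_1$ in place of $\ell$, gives $\|\nabla g_i(U)\|^2\le52\hat L\sigma_1g_i(U)$. The average of the $g_i(U)$ is $g(U)-\frac12\langle S,UU^\top\rangle\le g(U)$. ∎

## Appendix B. Key Lemmas

### B.1 The inner product

**Lemma 4.** *If $U\in\mathcal B$, then $2\langle\nabla g(U),U-Z(U)\rangle\ge\theta g(U)$ and $g(U)\ge\nu\mathcal E(U)/4$.*

*Proof.* Write $Z=Z(U)$, $\Delta=U-Z$ and $d=\|\Delta\|$. We may assume $d>0$. Define
$$A=Z\Delta^\top+\Delta Z^\top,\qquad D=\Delta\Delta^\top,\qquad E=A+D=UU^\top-X^*,\qquad W=A+2D .$$
Every matrix in $\mathcal P=\operatorname{span}(A,D)$ has range in the column space of $[U\ Z]$, and so has rank at most $2r$.

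*(a) The angle between $E$ and $W$.* Optimality of $Z$ makes $C=Z^\top\Delta$ symmetric. Let
$$q=\|D\|=\|\Delta^\top\Delta\|\le d^2,\qquad a=\langle C,\Delta^\top\Delta\rangle/q .$$
Then $\langle A,D\rangle=2aq$ and
$$\|A\|^2=2\|Z\Delta^\top\|^2+2\|C\|^2\ge2\sigma_rd^2+2a^2 .$$
Let $h$ be the norm of the component of $A$ orthogonal to $D$, so that $\|A\|^2=4a^2+h^2$. Setting $R^2=a^2+h^2/2$, we obtain
$$R^2\ge\sigma_rd^2,\qquad q^2\le d^4\le(1-\theta)\gamma R^2.\tag{19}$$
In orthonormal coordinates, $E=(2a+q,h)$ and $W=(2a+2q,h)$. Expanding gives
$$\|E\|^2=2R^2-q^2+2(a+q)^2,\qquad\langle E,W\rangle=\frac{h^2}2+R^2-q^2+3(a+q)^2.\tag{20}$$
The component of $W$ orthogonal to $E$ has norm $hq/\|E\|$.

By (19) and (20), $\|E\|^2\ge R^2\ge\sigma_rd^2$. By (4) and $\langle S,E\rangle\ge0$, we have $g(U)\ge\frac\mu4\|E\|^2$. This proves the second claim.

*(b) The angle between $E$ and the gradient.* Let $G$ be the projection of $\nabla f(UU^\top)-S$ onto $\mathcal P$, and let $Q=\langle G,E\rangle$. By (4), $Q\ge\mu\|E\|^2$. Define $T\ge0$ by $1+T^2/2=1/\gamma$. In the two cases of (6), $T^2=\kappa-1$ and $T^2=(\kappa-1)^2/(4\kappa)$, respectively. We claim that
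$$\|G\|^2\|E\|^2\le(1+T^2)Q^2.\tag{21}$$
Under Assumption 1 alone, (18) gives $\|G\|^2\le LQ$, and (21) follows.

Under Assumption 2, we first show that $G=\bar HE$ for a self-adjoint operator $\bar H$ on $\mathcal P$ with spectrum in $[\mu,L]$.

* If (4) holds whenever $\operatorname{rank}(X+Y)\le2r$, apply Lemma 2 to the column space of $[U\ Z]$ and compress $H$ to $\mathcal P$.
* If $f$ is quadratic, compress its Hessian to $\mathcal P$. The upper bound follows from (5). Applying (4) to $X^*$ and $(Z+t\Delta)(Z+t\Delta)^\top=X^*+t(A+tD)$ gives the lower bound in each direction $A+tD$ with $t\ne0$. Multiples of these directions are dense in $\mathcal P$.

Since $(\bar H-\mu I)(LI-\bar H)\succeq0$, we get the Kantorovich bound
$$\|G\|^2\|E\|^2\le(L+\mu)Q\|E\|^2-L\mu\|E\|^4\le\frac{(L+\mu)^2}{4L\mu}Q^2,$$
which is (21).

*(c) Combining the two angles.* By (21), the component of $G$ orthogonal to $E$ has norm at most $TQ/\|E\|$. Hence
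$$\langle G,W\rangle\ge\frac Q{\|E\|^2}\big(\langle E,W\rangle-Thq\big).$$
Using $Thq\le h^2/2+T^2q^2/2$ with (19) and (20),
$$\langle E,W\rangle-Thq\ge R^2-\frac{q^2}\gamma+3(a+q)^2\ge\theta\big(R^2+(a+q)^2\big)\ge\frac\theta2\|E\|^2 .$$
Thus $\langle G,W\rangle\ge\theta Q/2$. Also $\langle S,W\rangle\ge\langle S,E\rangle\ge0$. By (17) and convexity,
$$2\langle\nabla g(U),\Delta\rangle=\langle G,W\rangle+\langle S,W\rangle\ge\frac\theta2\langle\nabla f(UU^\top),E\rangle\ge\theta g(U).\qquad∎$$

### B.2 The variance

**Lemma 5.** *If $U^t,\tilde U^k\in\mathcal B$, then (11) holds.*

*Proof.* We drop the indices $t$ and $k$. Put $\zeta_i=(G_i(X)-G_i(\tilde X))U$. The noise $\xi$ is the centered mean of $b$ of these terms, so $\mathbb E\|\xi\|^2\le\frac1{bn}\sum_i\|\zeta_i\|^2$.

By the triangle inequality, some orthogonal $O$ satisfies $\|U-\tilde UO\|^2\le4\gamma\sigma_r\le32\sigma_r/\kappa$. Write
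$$\zeta_i=G_i(X)U-G_i(\tilde X)\tilde UO-G_i(\tilde X)(U-\tilde UO).$$
Lemma 3 bounds the first two terms. For the third, (18), (5) and (4) give
$$\frac1n\sum_i\|G_i(\tilde X)\|_2^2\le\hat L\langle\nabla f(\tilde X)-S,\tilde X-X^*\rangle\le\hat LL\|\tilde X-X^*\|^2\le4\hat L\kappa\,g(\tilde U).$$
Therefore
$$\frac1n\sum_i\|\zeta_i\|^2\le3\hat L\sigma_1\big(52g(U)+52g(\tilde U)+128g(\tilde U)\big)\le540\hat L\sigma_1\big(g(U)+g(\tilde U)\big).\qquad∎$$

### B.3 The Moreau envelope

**Lemma 6.** *If $U^t\in\mathcal B$ and $\eta\le1/(2\ell)$, then (12) holds.*

*Proof.* Write $U=U^t$, $Z=Z(U)$ and $d^2=\mathcal E(U)$. Put $s=\eta/\lambda\le\frac12$ and $\omega=\lambda Ld^2$. Since $Ld^2\le8\nu$, we have $\omega\le1/50$.

Let $V$ attain $g_\lambda(U)$, and set $P=U-V$. Then $P=\lambda\nabla g(V)$. Comparison with $Z$ gives $\|P\|\le d$, so $\|V-Z\|\le2d$.

*(a) The matrix gradient at $V$ is close to $S$.* Let $G_V=\nabla f(VV^\top)-S$ and $x=\|G_V\|_\circ$. By (17), (18), $S\succeq0$ and $SZ=0$,
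$$\frac{x^2}L-4d^2x\le2\langle\nabla g(V),V-Z\rangle=\frac2\lambda\langle U-V,V-Z\rangle\le\frac{d^2}{2\lambda}.$$
Hence $(\lambda x)^2\le4\omega\lambda x+\omega/2$. It follows that $\lambda x\le4\omega+\sqrt{\omega/2}\le0.18$.

*(b) Approximate cocoercivity.* Let $\Gamma=\nabla f(UU^\top)-\nabla f(VV^\top)$, $y=\|\Gamma\|_\circ$ and $J=\Gamma U+SP$. Then
$$\nabla g(U)=P/\lambda+J+G_VP .$$
By (17) and (18),
$$2\langle\Gamma U,P\rangle\ge\frac{y^2}L-y\|P\|^2\ge\frac{y^2}{2L}-\frac{Ld^2}2\|P\|^2 .$$
Since $\|U\|_2\le2\sqrt{\sigma_1}$, we also have
$$\|J\|^2\le8\sigma_1y^2+2\|S\|_2\langle SP,P\rangle\le\ell\Big(\frac{y^2}{2L}+2\langle SP,P\rangle\Big).$$
Together these give $2\langle J,P\rangle\ge\|J\|^2/\ell-\frac12Ld^2\|P\|^2$.

*(c) One step.* Since $\eta\ell\le\frac12\le1-s$, part (b) implies
$$\|(1-s)P-\eta J\|^2\le\Big((1-s)^2+\frac{(1-s)s\omega}2\Big)\|P\|^2\le\Big(1-s+\frac{s\omega}4\Big)^2\|P\|^2 .$$
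Part (a) gives $\eta\|G_VP\|\le0.18\,s\|P\|$. Therefore
$$\|P-\eta\nabla g(U)\|^2\le\big(1-\tfrac34s\big)^2\|P\|^2\le(1-s)\|P\|^2 .$$
Now use $V$ as a trial point in the envelope at $U^{t+1}$:
$$\mathbb E\,g_{\lambda-\eta}(U^{t+1})\le g(V)+\frac{(1-s)\|P\|^2+\eta^2\mathbb E\|\xi_t\|^2}{2(\lambda-\eta)} .$$
Since $\lambda-\eta=(1-s)\lambda$, this is (12). ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The quadratic below is of the extremal type used by Zhang and Zhang (2020). We place it at a point where the estimates in the proof of Lemma 4 are tight.

Rescale so that $\sigma_r=1$. Put $\gamma=\gamma_*$ and $T=(\kappa-1)/(2\sqrt\kappa)$, so that $\gamma T^2=2(1-\gamma)$. The first $r-1$ columns of both $U^*$ and $\bar U$ are $\sqrt{\sigma_j}\,e_j$. Their last columns are
$$\sqrt{1-\gamma}\,e_r+\sqrt\gamma\,e_{r+1}\qquad\text{and}\qquad\sqrt{1-\gamma}\,e_r,$$
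respectively. Since $\bar U^\top U^*$ is diagonal and positive semidefinite, $\mathcal E(\bar U)=\gamma$.

Let $K_1=(e_re_{r+1}^\top+e_{r+1}e_r^\top)/\sqrt2$, $K_2=e_{r+1}e_{r+1}^\top$ and $\bar X=\bar U\bar U^\top$. Then $\bar X-X^*=-\gamma(TK_1+K_2)$. Let $H$ equal $LI$ on the orthogonal complement of $\{K_1,K_2\}$. On their span, let it have the matrix
$$\begin{pmatrix}h_1&-Th_1\\-Th_1&h_2\end{pmatrix},\qquad h_1=\frac{2L\mu}{L+\mu},\qquad h_2=\frac{L^2+\mu^2}{L+\mu}.$$
We have $h_2-T^2h_1=(L+\mu)/2$. So this block has trace $L+\mu$ and determinant $L\mu$, and its eigenvalues are $\mu$ and $L$.

Set $f(X)=\frac12\langle H(X-X^*),X-X^*\rangle$. Then $\nabla f(\bar X)=-cK_2$ with $c=\gamma(L+\mu)/2$. Since $K_2\bar U=0$, part (a) follows.

For (b), we first show that $f(X)\ge f(\bar X)$ for every $X\succeq0$ of rank at most $r$ with $X_{r,r+1}=0$. Let $\alpha$ be the smallest eigenvalue of the leading $r\times r$ block of $X$. Let $w=X_{1:r,\,r+1}$ and $y=X_{r+1,r+1}\geq0$. If $\alpha>0$, the Schur complement of that block vanishes, so $\|w\|^2\ge\alpha y$. This inequality is trivial if $\alpha=0$. Expanding $f$ at $\bar X$ and using Weyl's inequality gives
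$$f(X)-f(\bar X)\ge(L\alpha-c)y+\frac{h_2}2y^2+\frac L2(1-\gamma-\alpha)^2.\tag{22}$$
This is nonnegative if $L\alpha\ge c$.

Suppose instead that $L\alpha<c$. For $\kappa\ge8$ we have $4\kappa(\kappa+1)\le(\kappa-1)^3$, which means $c\le(L-\mu)(1-\gamma)$. Since $L-\mu\le h_2\le L$,
$$0<c-L\alpha\le\sqrt{Lh_2}\,(1-\gamma-\alpha).$$
The right side of (22) is then nonnegative by the arithmetic–geometric mean inequality.

Now consider the open set
$$\mathcal T=\{U:\ g(U)<g(\bar U),\ (UU^\top)_{r,r+1}<0\}.$$
Subtracting $te_{r+1}$ from the last column of $\bar U$ changes $f$ by $(h_1(1-\gamma)-c)t^2+O(t^3)$. Moreover,
$$h_1(1-\gamma)=\frac{\gamma(L-\mu)^2}{4(L+\mu)}<c .$$
The perturbed point therefore lies in $\mathcal T$ for small $t>0$, so $\bar U$ is in the closure of $\mathcal T$.

With $f_i=f$, Algorithm 1 is gradient descent on $g$. The set $\{g\le g(\bar U)\}$ is compact. Hence, for all sufficiently small steps, $g$ stays below $g(\bar U)$ on the entire segment of any step that starts in $\mathcal T$. Such a segment cannot meet $\{(UU^\top)_{r,r+1}=0\}$, so the iterates remain in $\mathcal T$. Since $X^*_{r,r+1}>0$, they stay a positive distance from the optimal factors. ∎

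**Proof of Proposition 1.** Take $n=2$, $X^*=e_1e_1^\top$, $f_1=\|X-X^*\|^2$ and $f_2=0$. Then $L_0=2$ and $\mu=1$. Start from $\tilde ue_1$ with $0<\tilde u<1$. All iterates have the form $ue_1$, and the indices $2$ and $1$ act, respectively, by
$$u\mapsto\big(1+\eta(1-\tilde u^2)\big)u,\qquad u\mapsto\big(1-\eta(2u^2-\tilde u^2-1)\big)u .$$
After some number $j$ of consecutive draws of index $2$, independent of $m$, we have $\eta u^2\ge2+2\eta$. From there, each draw of index $1$ raises $\eta u^2$ at least to its cube. So for $m\ge j$, with probability at least $2^{-m}$, the first epoch ends with $\eta u^2\ge2^{3^{m-j}}$. Since $\mathcal E(ue_1)=(|u|-1)^2$, the expected error tends to infinity with $m$. ∎
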